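\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\textbf{Constant versus Worst-Case Volatility for a G-SDE with Small Delay: Sharp Error Bounds for Convex Costs and an Application to the Ramsey Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure the error made when the G-expectation of a terminal cost of a scalar delay equation is replaced by its worst value over constant volatilities, as in the Ramsey model of Kebiri and Elgroud. The drift is affine, the cost is convex with bounded second derivative, and the diffusion coefficient $\sigma(t,K_{t-\tau})$ is bounded and $\ell$-Lipschitz in the state. Without delay there is no error. First, we prove that as $\tau\to0$ the largest error over coefficients of spatial smoothness $s\in[1,2)$ has the exact order $\tau^{s/(2-s)}$. For $s=2$ it equals $\exp(-(\kappa+o(1))/(\ell^2\sigma_{\max}^2\tau))$, where $\kappa$ is the least energy that produces a zero in a linear delay equation. The extremal coefficients are degenerate and depend on time and on $\tau$. For $s=2$ and a uniformly convex cost, the error vanishes for small delays. Finally, for zero drift and every time-independent monotone $\sigma\in C_b^4$ with $\sup\sigma>\sqrt2\inf\sigma>0$, we construct convex costs with error at least $e^{-C/\tau}$.
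\end{abstract}

\section{Introduction}\label{sec:1}

Stochastic delay equations describe quantities that respond to their own past. Ivanov and Swishchuk \cite{IS} used them in Ramsey's growth model, and Arriojas et al.\ \cite{AHMP} priced options on an asset whose volatility depends on an earlier price. When the noise intensity is only known to lie in an interval $[\sigma_{\min},\sigma_{\max}]$, the worst case is described by the G-expectation $\widehat E$ of Peng \cite{Peng}. Fei et al.\ \cite{Fei} studied existence and stability for delay equations driven by G-Brownian motion (G-SDDEs).

Kebiri and Elgroud \cite{KE} considered the relaxed control of G-SDDEs. Their economic application starts from a capital process $K^\gamma$ with an unknown constant noise intensity $\gamma$. It passes to the solution $K$ of a G-SDDE by means of the identity
\begin{equation}\label{id}
\sup_{\gamma\in[\sigma_{\min},\sigma_{\max}]}E[\phi(K^\gamma)]=\widehat E[\phi(K)],
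\end{equation}
stated in \cite[Section 5]{KE}. We determine how far this identity holds for terminal costs.

The left side of \eqref{id} involves constants, while the right side involves all adapted volatilities. Some restriction is therefore needed: for the cube of G-Brownian motion, the left side is zero and the right side is known to be positive. For convex terminal costs and no delay, \eqref{id} holds for every Lipschitz diffusion coefficient, by the comparison theorems of El Karoui et al.\ \cite{EJS} and Hobson \cite{Hobson}. These theorems need a scalar Markov state, and Janson and Tysk \cite{JT} showed that convexity is rarely preserved in higher dimension. Pag\`es \cite{Pages} treated path-dependent costs, and Jourdain and Pag\`es \cite{JPV} treated Volterra equations. Both works put a convexity assumption on the diffusion coefficient, which a bounded nonconstant coefficient cannot satisfy. For a delayed nonconvex coefficient, the only estimate known to us is the bound $O(\sqrt\tau)$ obtained by comparison with the equation without delay.

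In this paper we consider
\begin{equation}\label{sdde}
\left\{\begin{aligned}
dK_t&=(MK_{t-\tau}-\mathcal C_t)\,dt+\sigma(t,K_{t-\tau})\,dB_t,&&t\in[0,T],\\
K_t&=\eta(t),&&t\in[-\tau,0],
\end{aligned}\right.
\end{equation}
where $B$ is a scalar G-Brownian motion and the consumption $\mathcal C$ is deterministic. The cost $\phi(K_T)$ is convex with bounded second derivative. Let $\Delta_s(\tau)$ be the largest difference between the two sides of \eqref{id} when $\sigma(t,\cdot)$ is $\ell$-Lipschitz and lies in a fixed ball of smoothness $s$; the precise class is given in Section \ref{sec:2}. We prove that, as $\tau\to0$,
\[
\Delta_s(\tau)\asymp\tau^{s/(2-s)}\quad(1\le s<2),\qquad
\tau\log\Delta_2(\tau)\longrightarrow-\frac{\kappa}{\ell^2\sigma_{\max}^2},
\]
with a universal constant $\kappa$. The case $s=1$ corresponds to the standing assumption on $\sigma$ in \cite{KE}. The polynomial lower bounds hold for the quadratic cost used there. For that cost the identity becomes exact when $s=2$ and $\tau$ is small, so $s=2$ is a sharp threshold. These lower bounds use degenerate coefficients that depend on $t$ and $\tau$. We also prove an exponential lower bound, without the sharp constant, for fixed nondegenerate time-independent coefficients.

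The upper bounds rest on a formula $E[\phi''(K_T)R]$ for the second derivative of the expected cost in the present state. The weight $R$ does not depend on $\phi$, and it can be negative only after a large deviation of the noise. The idea that convexity survives as long as the noise does not fold the flow appears, without delay, in the truncated Euler scheme of Jourdain and Pag\`es \cite{JP1}. Our control of the linearized equation is in the spirit of the small delay theory of Ryabov and Driver \cite{Driver}, and the large deviation estimate uses F\"ollmer's drift \cite{Follmer,Lehec}.

Section \ref{sec:2} contains the assumptions and the definition of $\kappa$. In Section \ref{sec:3} we study the weight $R$. In Section \ref{sec:4} we construct the extremal examples and prove the main theorem. Section \ref{sec:5} returns to the time-independent Ramsey model.

\section{Preliminaries and statement of the problem}\label{sec:2}

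Fix $T>0$ and $0<\sigma_{\min}<\sigma_{\max}$. Let $W$ be a Brownian motion under $\PP$, with natural filtration $(\F_t)$. A \emph{scenario} is a progressively measurable process $\gamma$ with values in $[\sigma_{\min},\sigma_{\max}]$. We use two known results.

\begin{lemma}[\cite{DHP}]\label{dhp}
For $\xi\in L^1_G(\Omega_T)$, $\widehat E[\xi]$ is the supremum over all scenarios of the expectation of $\xi$ under the law of $\int_0^\cdot\gamma\,dW$.
\end{lemma}

\begin{lemma}[\cite{Follmer,Lehec}]\label{follmer}
Let $A\in\F_T$ have positive probability, and let $\widetilde\PP=\PP(\cdot\mid A)$. There is a progressively measurable $u$ such that $\widetilde W=W-\int_0^\cdot u\,dt$ is an $(\F_t)$-Brownian motion under $\widetilde\PP$ and $\frac12\widetilde E\int_0^Tu^2dt=-\log\PP(A)$.
\end{lemma}

Fix $\ell>0$, $\Lambda\ge2\ell$, $\Lambda_0>0$ and $s\in[1,2]$. The data satisfy the following assumptions.

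\begin{description}
\item[$(A_1)$] The function $\sigma$ is uniformly continuous on $[0,T]\times\mathbb R$, $|\sigma|\le\Lambda$, and $\sigma(t,\cdot)$ is $\ell$-Lipschitz. If $s>1$, then $\sigma(t,\cdot)$ is differentiable and
\[
|\sigma_y(t,y)-\sigma_y(t,z)|\le\Lambda|y-z|^{s-1}.
\]
\item[$(A_2)$] The function $\phi$ is convex, $\phi'$ is $2$-Lipschitz, and $|\phi'(0)|\le\Lambda_0$.
\item[$(A_3)$] The constant $M$, the measurable function $\mathcal C$ and the continuous function $\eta$ are deterministic and bounded in absolute value by $\Lambda_0$.
\end{description}

Let $K^\gamma$ solve \eqref{sdde} with $dB=\gamma\,dW$, and put $J(\gamma)=E[\phi(K_T^\gamma)]$. By Lemma \ref{dhp}, $\widehat E[\phi(K_T)]$ is the supremum of $J$ over all scenarios.

\begin{definition}
The \emph{gap} of the data is
\[
D=\widehat E[\phi(K_T)]-\sup_{\gamma\ \mathrm{constant}}J(\gamma).
\]
We denote by $\Delta_s(\tau)$ the supremum of $D$ over all data satisfying $(A_1)$--$(A_3)$.
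\end{definition}

Clearly $0\le D\le\overline D:=\widehat E[\phi(K_T)]-J(\sigma_{\max})$. Our upper bounds are proved for $\overline D$.

Dividing $B$ by $\sigma_{\max}$ multiplies $\sigma$, $\ell$ and $\Lambda$ by $\sigma_{\max}$. In the lemmas and proofs below we therefore assume
\[
\sigma_{\max}=1,\qquad \sigma_{\min}=\rho\in(0,1).
\]
The letters $c,C$ denote positive constants that do not depend on $\tau$ or on the scenario. In the upper bounds they are also uniform over the data.

The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give $\|K_T^\gamma\|_{L^2}\le C$. They also show that replacing $\sigma$ by $\widetilde\sigma$ changes $K_T^\gamma$ by at most $C\|\sigma-\widetilde\sigma\|_\infty$ in $L^2$. Hence, for coefficients that are bounded by $\Lambda$ and $\ell$-Lipschitz,
\begin{equation}\label{stab}
|\overline D(\sigma)-\overline D(\widetilde\sigma)|\le C\|\sigma-\widetilde\sigma\|_\infty .
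\end{equation}

\begin{definition}
The \emph{energy} of $p\in L^2(0,\infty)$ is $\frac12\int p^2$. The constant $\kappa$ is the infimum of the energies of those $p$ for which the solution of
\begin{equation}\label{dde}
y'(t)=p(t)\,y(t-1)\quad(t>0),\qquad y=1\ \text{on }[-1,0],
\end{equation}
has a zero.
\end{definition}

\begin{lemma}
We have $1/(2e^2)\le\kappa\le6-4\sqrt2$.
\end{lemma}

\begin{proof}
If $p=-a$ on $[0,2]$ and $p=0$ afterwards, then $y(2)=1-2a+a^2/2$. This vanishes for $a=2-\sqrt2$, and the energy is $a^2=6-4\sqrt2$.

The lower bound is the classical $1/e$ criterion \cite{GL}. If the energy is below $1/(2e^2)$, the integral of $|p|$ over any unit interval is below $1/e$. Suppose that $y$ has a zero. Before its first zero there is a first time $t$ with $y(t-1)=e\,y(t)$. Up to that time $|y'/y|\le e|p|$, so $1=\log(y(t-1)/y(t))<1$, a contradiction.
\end{proof}

\section{Second variation of the G-SDDE}\label{sec:3}

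In this section $\sigma$ and $\phi$ are also smooth in the space variable, and all space derivatives of $\sigma$ and of $\phi''$ are bounded. We put
\[
Q=\sup|\sigma\sigma_{yy}|.
\]
Dependence on $Q$ is always displayed, and no constant depends on the higher derivatives.

Let $N\ge1$, $h=\tau/N$, $t_j=jh$ and $m=\lfloor T/h\rfloor$. The Euler scheme for \eqref{sdde} is
\begin{equation}\label{euler}
X_{j+1}=X_j+hM_jX_{j-N}-\overline{\mathcal C}_j+\sigma_j(X_{j-N})\,\Delta B_j,
\end{equation}
with $X_j=\eta(t_j)$ for $-N\le j\le0$ and $\Delta B_j=B_{t_{j+1}}-B_{t_j}$. Here $M_j=M$, $\overline{\mathcal C}_j=\int_{t_j}^{t_{j+1}}\mathcal C\,dt$ and $\sigma_j=\sigma(t_j,\cdot)$ for $j<m$. All three are set to zero for $j\ge m$. For fixed data and delay, the usual BDG and Gronwall estimate gives $X_m^\gamma\to K_T^\gamma$ in $L^2$ as $N\to\infty$, uniformly over scenarios.

For $0\le n\le m$ and $x=(x_{n-N},\dots,x_n)$, let $V_n(x)$ be the expectation of $\phi(X_m)$ when \eqref{euler} is started from $x$ at index $n$ and $B=W$. Put
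\[
\Gamma_n=\partial^2V_n/\partial x_n^2 .
\]
The next lemma is the usual comparison argument, as in \cite{EJS,Pages}.

\begin{lemma}[comparison]\label{comp}
If $\delta\ge0$ and $\Gamma_n\ge-\delta$ everywhere for all $n$, then every scenario satisfies
\[
E[\phi(X^\gamma_m)]\le E[\phi(X^1_m)]+\tfrac12\delta\Lambda^2T .
\]
\end{lemma}

\begin{proof}
Given $\F_{t_n}$, the value of $V_{n+1}$ along the scheme is a function $F(\Delta B_n)$, and $F(z)+\frac12\delta\Lambda^2z^2$ is convex. Let $W'$ be an independent Brownian motion. Adding $\int_{t_n}^{t_{n+1}}\sqrt{1-\gamma^2}\,dW'$ to $\Delta B_n$ produces an $\mathcal N(0,h)$ variable independent of $\F_{t_n}$, and the added term is centered given $W$. Jensen's inequality gives $E[V_{n+1}\mid\F_{t_n}]\le V_n+\frac12\delta\Lambda^2h$. Now sum over $n$.
\end{proof}

Fix $n$ and $x$, and run the scheme from there with $B=W$. For $j\ge n$ put
\[
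\zeta_j=\sigma_j'(X_{j-N}),\qquad q_j=(\sigma_j\sigma_j'')(X_{j-N}),\qquad \Delta Z_j=hM_j+\zeta_j\Delta W_j .
\]
For $i\ge n$, let $Y^i$ be the response to a unit perturbation at index $i$:
\[
Y^i_j=0\ \ (j<i),\qquad Y^i_i=1,\qquad Y^i_{j+1}=Y^i_j+Y^i_{j-N}\Delta Z_j\ \ (j\ge i).
\]
Define adapted weights $w_i$ and a random variable $R$ by
\begin{equation}\label{weights}
w_n=1,\qquad w_{j+1}=hq_j\sum_{i=n}^{j}w_i(Y^i_{j-N})^2,\qquad R=\sum_{i=n}^mw_i(Y^i_m)^2 .
\end{equation}

\begin{lemma}[representation]\label{rep}
We have $\Gamma_n(x)=E[\phi''(X_m)R]$. Moreover, for each $\nu\ge1$,
\[
\|R\|_{L^\nu}\le C_\nu e^{C_\nu Q},
\]
uniformly in $\tau$, $N$, $n$ and $x$.
\end{lemma}

\begin{proof}
Restart the scheme at index $i$. The first derivative of $X_m$ with respect to $X_i$ is $Y_m^i$. By variation of constants, the second derivative is
\[
\sum_{j=i}^{m-1}Y_m^{j+1}\,\sigma_j''(X_{j-N})\,(Y^i_{j-N})^2\,\Delta W_j .
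\]
Write $G_j$ for $\Gamma_j$ evaluated along the scheme. The variable $E[\phi'(X_m)Y_m^{j+1}\mid\F_{t_{j+1}}]$ is the derivative of $V_{j+1}$ in its last argument. Given $\F_{t_j}$, only that argument depends on $\Delta W_j$, and its slope is $\sigma_j(X_{j-N})$. Gaussian integration by parts therefore gives
\[
G_i=E\Big[\phi''(X_m)(Y_m^i)^2+h\sum_{j=i}^{m-1}q_j(Y^i_{j-N})^2G_{j+1}\Bigm|\F_{t_i}\Big].
\]
Multiply by $w_i$, take expectations and sum over $i$. By \eqref{weights},
\[
\sum_{i=n}^mE[w_iG_i]=E[\phi''(X_m)R]+\sum_{j=n}^{m-1}E[w_{j+1}G_{j+1}].
\]
After cancellation this is the first assertion.

By the BDG and Gronwall inequalities, $E[|Y_j^i|^{2\nu}\mid\F_{t_i}]$ is bounded by a constant depending only on $\nu,\ell,\Lambda_0,T$. Put $b_j=\sum_{i=n}^j\|w_i\|_{L^\nu}$. Then \eqref{weights} gives $b_{j+1}\le(1+C_\nu Qh)b_j$ and $\|R\|_{L^\nu}\le C_\nu b_m$.
\end{proof}

To find the sign of $R$, we follow it from one delay interval to the next. Let $\mathbb B$ be the space of bounded Borel functions on $[0,1]$ with the supremum norm, and let $\one$ be the constant function $1$. A \emph{tensor} is a finite sum $S=\sum y_i\otimes z_i$, viewed as the function $\sum y_i(r)z_i(r')$. We give it the projective norm
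\[
\|S\|=\inf\sum\|y_i\|\,\|z_i\|,
\]
where the infimum is over all such representations. Then $|S(r,r')|\le\|S\|$, and $\|A\otimes A'\|\le\|A\|\|A'\|$ for operators on $\mathbb B$. For $p\in L^2(0,1)$ define
\[
(A_py)(r)=y(1)+\int_0^rp(r')y(r')\,dr' .
\]
This operator advances the equation in \eqref{dde} by one unit of time. It is essential that $\varepsilon$ in the next lemma does not depend on the number of steps.

\begin{lemma}[stable positivity]\label{det}
Let $0<\kappa_2<\kappa$. There is $\varepsilon>0$ with the following property. Suppose that $k^*\ge1$, that $\frac12\sum_{1\le k<k^*}\|p_k\|_2^2\le\kappa_2$, and that the tensors $S_k$ satisfy
\[
\|S_1-\one\otimes\one\|\le\varepsilon,\qquad
\|S_{k+1}-A_{p_k}^{\otimes2}S_k\|\le\varepsilon\|S_k\|\quad(1\le k<k^*).
\]
Then $S_{k^*}(1,1)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: functions.} Choose $\delta\in(0,1)$ with $\kappa_3:=\big(\frac{1+\delta}{1-\delta}\big)^2\kappa_2<\kappa$. Consider a product $\Pi=A_{p_j}\cdots A_{p_i}$, and put $f(y)=(\Pi y)(1)$.

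Let $\|y-\one\|\le\delta$. We have $A_{p_i}y=y(1)A_{p_iy/y(1)}\one$. Thus, up to the factor $y(1)$, the successive images of $y$ are segments of a solution of \eqref{dde} with energy at most $\kappa_3$. They are therefore positive.

If $z$ is one of these images, continuing with $p=-z(1)z/\|z\|_2^2$ produces a zero, at the additional energy $z(1)^2/(2\|z\|_2^2)$. This number is therefore at least $\kappa-\kappa_3$. So there is $C_1$, depending only on $\kappa_2$ and $\delta$, such that
\[
\|z\|_2\le C_1z(1)\qquad\text{for $z=y$ and for all its successive images.}
\]

Let $0<\theta\le1/(2C_1)$, and call the index $j$ \emph{quiet} if $\|p_j\|_2\le\theta$. Suppose that $j$ is quiet, and write $\Pi y=A_{p_j}z$. The Cauchy--Schwarz inequality gives $f(y)\ge z(1)/2$ and
\[
\|\Pi y-f(y)\one\|\le\theta C_1z(1)\le2\theta C_1f(y).
\]
Apply the positivity of $f(y)$ and this estimate to $y=\one\pm\delta v$ with $\|v\|\le1$. For the operator $Fv=f(v)\one$ we obtain
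\begin{equation}\label{rank}
\|F\|\le\frac{f(\one)}{\delta}\ \ \text{always},\qquad
\|\Pi-F\|\le\frac{2\theta C_1f(\one)}{\delta}\ \ \text{if $j$ is quiet.}
\end{equation}

\emph{Step 2: tensors.} Call $S$ \emph{flat} if $\|S-a\,\one\otimes\one\|\le a\delta^2/2$ for some $a>0$. Let $S$ be flat, normalized so that $a=1$. Then $\|S\|\le2$, and \eqref{rank} gives
\[
a':=(\Pi^{\otimes2}S)(1,1)\ge f(\one)^2/2,\qquad F^{\otimes2}S=a'\,\one\otimes\one .
\]
If $j$ is quiet, then also
\[
\|\Pi^{\otimes2}S-a'\,\one\otimes\one\|\le2\|\Pi-F\|\,(\|\Pi\|+\|F\|)\le24\,\theta C_1\delta^{-2}a' .
\]
We fix $\theta$ so that the last bound is at most $a'\delta^2/4$.

\emph{Step 3: errors.} Cut $\{1,\dots,k^*-1\}$ into runs by ending a run at each quiet index. At most $2\kappa_2/\theta^2$ indices are not quiet, so every run has length at most $1+2\kappa_2/\theta^2$.

There is $b>0$ such that $f(\one)\ge b$ for all products of at most this length. Indeed, if $p^n\to p$ weakly in $L^2$ and $y^n\to y$ uniformly, then $A_{p^n}y^n\to A_py$ uniformly. For each length, $f(\one)$ is thus a positive and weakly sequentially continuous function on a weakly compact ball.

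Let $\{i,\dots,j\}$ be a run, and let $S_i$ be flat with $a=1$. Since $\|A_{p_k}\|\le1+\sqrt{2\kappa_2}$ and the length is bounded, we have
\[
\|S_{j+1}-\Pi^{\otimes2}S_i\|\le C_2\varepsilon\qquad(\varepsilon\le1),
\]
where $C_2$ depends only on $\kappa_2$ and $\theta$. Choose $\varepsilon\le\delta^2/2$ with $C_2\varepsilon\le b^2\delta^2/8$. The error is then at most $a'\delta^2/4$. By Step 2, $S_{j+1}(1,1)>0$, and $S_{j+1}$ is flat if $j$ is quiet. The tensor $S_1$ is flat, and only the last run can fail to end at a quiet index. Induction over the runs finishes the proof.
\end{proof}

\begin{lemma}[sign of the weight]\label{sign}
Let $0<\kappa_0<\kappa$. There is $\varepsilon_0>0$, depending only on $\kappa_0,\ell,\Lambda_0,T$, such that if $\max(\tau,Q\tau,1/N)\le\varepsilon_0$, then for all $n$ and $x$
\[
E[R^-]\le e^{-\kappa_0/(\ell^2\tau)},\qquad E[R^+]\ge e^{-\kappa_0/(2\ell^2\tau)} .
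\]
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion.} Put $n_k=n+kN$ and $k^*=\lceil T/\tau\rceil$. By a step function we mean a function of $\lfloor Nr\rfloor$, $r\in[0,1]$. Define
\[
y_k^i(r)=Y^i_{n_k-N+\lfloor Nr\rfloor},\qquad S_k=\sum_{i=n}^{n_k}w_i\,y_k^i\otimes y_k^i .
\]
Then $S_0=1_{\{1\}}\otimes1_{\{1\}}$. Also $R=S_{k^*}(1,1)$, because the coefficients vanish from index $m$ on. For $i\le n_k$ we have $y^i_{k+1}=\mathcal A_ky_k^i$, where
\[
(\mathcal A_ky)(r)=y(1)+\sum_{0\le l<\lfloor Nr\rfloor}y(l/N)\,\Delta Z_{n_k+l}.
\]
For $i=n_k+l+1$ with $0\le l<N$, the function $y^i_{k+1}$ is an indicator, and $w_i=hq_{n_k+l}S_k(l/N,l/N)$. Hence
\begin{equation}\label{rec}
\|S_{k+1}-\mathcal A_k^{\otimes2}S_k\|\le Q\tau\|S_k\| .
\end{equation}

\emph{Step 2: conditioning.} Fix $\kappa_0<\kappa_1<\kappa_2<\kappa$. We claim that, for small $\varepsilon_0$,
\begin{equation}\label{ld}
\PP(R\le0)\le e^{-\kappa_1/(\ell^2\tau)} .
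\end{equation}
Suppose not, and apply Lemma \ref{follmer} to $A=\{R\le0\}$. Put $\zeta(t)=\zeta_j$ on $[t_j,t_{j+1})$ and
\[
p_k(r)=\tau\,(\zeta u)(t_{n_k}+r\tau).
\]
Since $\sum_k\|p_k\|_2^2\le\ell^2\tau\int_0^Tu^2dt$, the total energy of the $p_k$ has $\widetilde\PP$-expectation at most $\kappa_1$. So the event $\Omega_1$ on which this energy is at most $\kappa_2$ satisfies $\widetilde\PP(\Omega_1)\ge1-\kappa_1/\kappa_2$.

For a step function $y$ put
\[
(I_ky)(r)=\sum_{0\le l<\lfloor Nr\rfloor}y(l/N)\,\zeta_{n_k+l}\,\Delta\widetilde W_{n_k+l}.
\]
Then
\[
\|\mathcal A_ky-A_{p_k}y\|\le(\Lambda_0\tau+N^{-1/2}\|p_k\|_2)\|y\|+\|I_ky\| .
\]
For deterministic $y$, the BDG inequality gives $\widetilde E[\|I_ky\|^8\mid\F_{t_{n_k}}]\le C\tau^4\|y\|^8$.

Replacing $y(r)$ by $y(\lfloor Nr\rfloor/N)$ does not increase its norm. Also, a step function of norm at most one is a convex combination of step functions with values $\pm1$. We can therefore write
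\[
S_k=\sum_{y,z}a_{y,z}\,y\otimes z,\qquad\sum_{y,z}|a_{y,z}|=\|S_k\|,
\]
where $y,z$ run over the finitely many step functions with values $\pm1$. The coefficients solve a finite linear program, so they can be chosen $\F_{t_{n_k}}$-measurable. Let $\xi_k$ be the average of
\[
\|I_ky\|+\|I_kz\|+\|I_ky\|\|I_kz\|
\]
with the weights $|a_{y,z}|/\|S_k\|$, and let $\xi_k=0$ if $S_k=0$. Jensen's inequality gives $\widetilde E[\xi_k^4]\le C\tau^2$. Together with \eqref{rec}, this yields
\begin{equation}\label{err}
\begin{gathered}
\|S_{k+1}-A_{p_k}^{\otimes2}S_k\|\le C(Q\tau+\tau+N^{-1/2}+\xi_k)\|S_k\|\quad\text{on }\Omega_1,\\
\widetilde E\big[\max_{k<k^*}\xi_k^4\big]\le C\tau .
\end{gathered}
\end{equation}
Note that $\|S_0\|=1$ and $A_{p_0}^{\otimes2}S_0=\one\otimes\one$. For small $\varepsilon_0$, the hypotheses of Lemma \ref{det} thus hold with positive $\widetilde\PP$-probability. On that event $R>0$, which contradicts $\widetilde\PP(R\le0)=1$. This proves \eqref{ld}.

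\emph{Step 3: the negative part.} Choose $\nu$ with $(1-1/\nu)\kappa_1>\kappa_0$. By H\"older's inequality, Lemma \ref{rep} and \eqref{ld},
\[
E[R^-]\le C_\nu\exp\Big(\frac{C_\nu\varepsilon_0}{\tau}-\frac{(1-1/\nu)\kappa_1}{\ell^2\tau}\Big).
\]
Decreasing $\varepsilon_0$ gives the first inequality.

\emph{Step 4: the positive part.} The estimates \eqref{err} also hold under $\PP$ itself, with $u=0$ and $p_k=0$. Let $\varepsilon\in(0,1/6]$ and $r_k=S_k(1,1)$. For small $\varepsilon_0$, with probability at least $1/2$,
\[
\|S_{k+1}-r_k\,\one\otimes\one\|\le\varepsilon\|S_k\|\qquad\text{for all }k<k^*.
\]
On this event, induction gives $\|S_k\|\le2r_k$ and $r_{k+1}\ge(1-2\varepsilon)r_k$. Hence $E[R^+]\ge\frac12(1-2\varepsilon)^{T/\tau+1}$. Taking $\varepsilon$ and then $\varepsilon_0$ small gives the second inequality.
\end{proof}

\section{Approximation by constant volatility and its sharpness}\label{sec:4}

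We begin with two examples, both with $M=0$, $\mathcal C=0$ and $\eta=0$. In each of them the state is held still for a time at least $\tau$, so that its value determines the diffusion coefficient afterwards. A scenario can profit from this by lowering the volatility just before the pause.

\begin{lemma}[polynomial lower bound]\label{poly}
Let $1\le s<2$ and $\phi(x)=x^2$. For every small $\tau$ there is $\sigma$ satisfying $(A_1)$ with $D\ge c\,\tau^{s/(2-s)}$.
\end{lemma}

\begin{proof}
Put
\[
v=\frac{\ell^2\tau}2,\qquad b=\frac{e^{-\rho^2/2}-e^{-1/2}}{2\pi},\qquad d=\Big(\frac{vb}8\Big)^{1/(2-s)},\qquad a=\frac{d^s}4 .
\]
Then $d^2=vab/2$, and $d^2/v\to0$ as $\tau\to0$. Let $g(y)=\sqrt{1+a\cos(y/d)}$. For $d\le1$ we have $|g|\le2$, $|g'|\le a/d\le1$ and $|g''|\le a/d^2$. So the $(s-1)$-H\"older constant of $g'$ is at most $2ad^{-s}\le1$. For $0\le j<j^*:=\lfloor T/(3\tau)\rfloor$ define
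\[
\sigma((3j+r)\tau,y)=
\begin{cases}
\ell\sin(\pi r),&0\le r\le1,\\
0,&1\le r\le2,\\
\ell\sin(\pi r)\,g(y),&2\le r\le3,
\end{cases}
\]
and put $\sigma=0$ after time $3j^*\tau$. Then $(A_1)$ holds.

Let $x_j=K^\gamma_{(3j+1)\tau}$. During the third part of the $j$th period, the delayed state equals $x_j$. Also,
\[
J(\gamma)=E\int_0^T\gamma_t^2\,\sigma(t,K^\gamma_{t-\tau})^2\,dt .
\]
If $\gamma$ is constant, or just deterministic, then $x_j$ is Gaussian given $\F_{3j\tau}$, with variance at least $\rho^2v$. Hence $|E\cos(x_j/d)|\le e^{-\rho^2v/(2d^2)}$, and
\[
J(\gamma)\le j^*v\big(2+a\,e^{-\rho^2v/(2d^2)}\big).
\]

We now define a scenario $\gamma^*$. In the first part of each period, consider the final subinterval on which $\int\sigma^2dt=d^2$, and let $x_j'$ be the state at its beginning. Put $\gamma^*=\rho$ on this subinterval if $\cos(x_j'/d)>0$. Everywhere else put $\gamma^*=1$. The variance lost in the first part of each period is at most $d^2$, and
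\[
E[\cos(x_j/d)\mid x_j']=e^{-1/2}\cos(x_j'/d)+2\pi b\,(\cos(x_j'/d))^+ .
\]
Given $\F_{3j\tau}$, the variable $x_j'/d$ is Gaussian with variance $v/d^2-1\to\infty$. Its law modulo $2\pi$ therefore tends to the uniform law, uniformly in $j$. So $E\cos(x_j/d)\to2b$, and
\[
J(\gamma^*)\ge j^*\big(2v-d^2+va(2b-o(1))\big).
\]
For small $\tau$ it follows that $D\ge j^*(vab-d^2)=j^*vab/2\ge c\,d^s$.
\end{proof}

\begin{lemma}[exponential lower bound]\label{expo}
Let $s=2$ and $\kappa_1>\kappa$. Then $\Delta_2(\tau)\ge c\,\tau^2e^{-\kappa_1/(\ell^2\tau)}$ for small $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: the data.} After the first zero of a solution of \eqref{dde}, an arbitrarily small additional energy makes it negative. Hence there are an integer $L$, a continuous $p$ with compact support in $(0,L)$, and $\gamma_0\in(\rho,1)$, such that
\[
y(L)<0,\qquad\tfrac12\textstyle\int p^2<\gamma_0^2\kappa_1 .
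\]
Let $\chi:[0,L]\to[0,1]$ be continuous, with $\chi(0)=0$ and $\chi=1$ on the support of $p$.

Let $g$ be the odd function whose derivative interpolates linearly the values $1,1,-1,-1,0$ at the points $0,1,2,\frac52,\frac72$, and is zero beyond $\frac72$. Then $g(x)=x$ for $|x|\le1$ and $g(x)=0$ for $|x|\ge4$. Also $|g|\le2$, $|g'|\le1$ and $|g''|\le2$. For $(L+1)\tau\le T/2$ define
\[
\sigma(t,x)=
\begin{cases}
\ell\sin(2\pi t/T),&0\le t\le T/2,\\
0,&T/2\le t\le T-L\tau,\\
\ell\chi(r)g(x),&t=T-L\tau+r\tau,\quad0\le r\le L.
\end{cases}
\]
Put
\[
x_0=1/\max_{[-1,L]}|y|\le1,\qquad\alpha=x_0|y(L)|/6,\qquad\phi(x)=((x+\alpha)^-)^2 .
\]
Then $(A_1)$ and $(A_2)$ hold. We must improve on every constant $\gamma$.

As $\tau\to0$, $J(\gamma)$ converges uniformly on $[\rho,1]$ to $E[\phi(\gamma\xi)]$, where $\xi\sim\mathcal N(0,\ell^2T/4)$. This limit is strictly increasing in $\gamma$. Thus $J(1)-J(\gamma)\ge c$ for $\gamma\le\gamma_0$ and small $\tau$. From now on let $\gamma\in[\gamma_0,1]$; all estimates are uniform in such $\gamma$.

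\emph{Step 2: a bump.} Let $U(x)=E[\phi(K_T^\gamma)\mid K^\gamma_{T/2}=x]$. We have $U(x)=E[\phi(H_L)]$, where
\[
dH_r=\sqrt\tau\,\gamma\ell\,\chi(r)\,g(H_{r-1})\,dW_r,\qquad H=x\ \text{on }[-1,0].
\]
Clearly $0\le U(x)\le x^2+C$, and $U=0$ on $[4,\infty)$. We claim that for some fixed $x_1\in(0,x_0/2)$ and all small $\tau$,
\begin{equation}\label{bump}
U\ge e^{-\kappa_1/(\ell^2\tau)}\ \text{on }[x_0/2,x_0],\qquad
U\le e^{-2\kappa_1/(\ell^2\tau)}\ \text{on }[-x_1,x_1].
\end{equation}

For the first bound, let $\PP'$ be the law under which $W$ has drift $p/(\sqrt\tau\gamma\ell)$. Its entropy relative to $\PP$ is $\mathcal H=\int p^2/(2\gamma^2\ell^2\tau)$. Let $x\in[x_0/2,x_0]$, so that $|xy|\le1$ and $xy(L)\le-3\alpha$. By Gronwall's inequality, $H_L\to xy(L)$ in $\PP'$-probability, uniformly in $x$. So the event $A=\{H_L\le-2\alpha\}$ satisfies $\PP'(A)\to1$. The first bound follows from $U\ge\alpha^2\PP(A)$ and the entropy inequality
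\[
\PP'(A)\log\frac1{\PP(A)}\le\mathcal H+\log2 .
\]

For the second bound, take $\nu=1/\tau\ge2$. Given the past at an integer time $j$, the increment $H_{j+r}-H_j$, $0\le r\le1$, is a centered Gaussian variable with variance at most $\tau\ell^2\int_{j-1}^jH^2$. A standard Gaussian variable has $L^\nu$ norm at most $\sqrt\nu$. By Minkowski's inequality and induction on $j$, we get $\|H_L\|_{L^\nu}\le(1+\ell)^L|x|$. Since $\phi(z)\le\alpha^2|z/\alpha|^\nu$,
\[
U(x)\le\alpha^2\big((1+\ell)^L|x|/\alpha\big)^{1/\tau}.
\]
A sufficiently small $x_1$ gives \eqref{bump}.

\emph{Step 3: a better scenario.} Consider the final subinterval of $[0,T/2]$ on which $\int\sigma^2dt=\tau^2$, and let $x'$ be the state at its beginning. On this subinterval use whichever of $\rho$ and $\gamma$ gives the larger conditional cost. Elsewhere use $\gamma$. If $P_t$ denotes the Brownian semigroup, the gain over $J(\gamma)$ is
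\[
E\big[(P_{\rho^2\tau^2}U-P_{\gamma^2\tau^2}U)^+(x')\big].
\]
Fix a smooth $\psi\ge0$ supported in $[0,6]$, with $\psi''=-1$ on $[x_1/2,5]$. The Gaussian density of $x'$ is at least $c\psi$. So the gain is at least
\[
c\int(P_{\rho^2\tau^2}U-P_{\gamma^2\tau^2}U)\,\psi\,dx
=\frac c2\int_{\rho^2\tau^2}^{\gamma^2\tau^2}\!\int U\cdot(-P_t\psi'')\,dx\,dt .
\]
Let $t\le\tau^2$ with $\tau$ small. Then $-P_t\psi''\ge1/2$ on $[x_1,4]$ and $|P_t\psi''|\le C$ everywhere. Also $|P_t\psi''(x)|\le Ce^{-x^2/(2\tau^2)}$ for $x\le-x_1$. By \eqref{bump}, the inner integral is at least
\[
\tfrac14x_0\,e^{-\kappa_1/(\ell^2\tau)}-Ce^{-2\kappa_1/(\ell^2\tau)}-Ce^{-x_1^2/(4\tau^2)} .
\]
Since $\gamma\ge\gamma_0>\rho$, the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $T>0$, $0<\sigma_{\min}<\sigma_{\max}$, $\ell>0$, $\Lambda\ge2\ell$ and $\Lambda_0>0$. Consider data satisfying $(A_1)$--$(A_3)$.
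\begin{description}
\item[$(i)$] For $1\le s<2$ there are $c,C>0$ such that, for all small $\tau$,
\[
c\,\tau^{s/(2-s)}\le\Delta_s(\tau)\le C\,\tau^{s/(2-s)} .
\]
The lower bound is attained with $\phi(x)=x^2$.
\item[$(ii)$] For $s=2$,
\[
\lim_{\tau\to0}\tau\log\Delta_2(\tau)=-\frac{\kappa}{\ell^2\sigma_{\max}^2}.
\]
\item[$(iii)$] For $s=2$ and every $\mu>0$ there is $\tau_0>0$ such that $D=0$ whenever $\tau\le\tau_0$ and $\phi''\ge\mu$ almost everywhere.
\end{description}
The upper bounds and $(iii)$ also hold for $\overline D$, that is, for the single scenario $\sigma_{\max}$.
\end{theorem}

\begin{proof}
The lower bounds are Lemmas \ref{poly} and \ref{expo}.

Let $0<\kappa_0<\kappa$. Consider data that are smooth as in Section \ref{sec:3}, with $\max(\tau,Q\tau)\le\varepsilon_0$. Since $0\le\phi''\le2$, Lemmas \ref{rep} and \ref{sign} give $\Gamma_n\ge-2e^{-\kappa_0/(\ell^2\tau)}$ for all large $N$. Applying Lemma \ref{comp} and letting $N\to\infty$, we obtain
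\begin{equation}\label{upper}
\overline D\le\Lambda^2T\,e^{-\kappa_0/(\ell^2\tau)} .
\end{equation}
Convolution with an even mollifier approximates $\phi$ uniformly and preserves the bounds on $\phi''$. So \eqref{upper} holds for every $\phi$ satisfying $(A_2)$.

Now let $\sigma$ satisfy $(A_1)$, and let $\sigma^d$ be its convolution in space with an even mollifier of width $d$. Then $\sigma^d$ is bounded by $\Lambda$ and $\ell$-Lipschitz, and
\[
\|\sigma^d-\sigma\|_\infty\le Cd^s,\qquad\sup|\sigma^d\sigma^d_{yy}|\le C_3d^{s-2}.
\]
If $s<2$, take $d=(C_3\tau/\varepsilon_0)^{1/(2-s)}$. Then \eqref{upper} applies to $\sigma^d$, and \eqref{stab} gives the upper bound in $(i)$.

If $s=2$ and $\tau$ is small, \eqref{upper} applies to $\sigma^d$ for every $d$, and hence to $\sigma$. As $\kappa_0<\kappa$ is arbitrary, this gives the upper bound in $(ii)$.

Finally, let $s=2$ and $\phi''\ge\mu$. For the mollified data, Lemmas \ref{rep} and \ref{sign} give
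\[
\Gamma_n\ge\mu E[R^+]-2E[R^-]\ge\mu e^{-\kappa_0/(2\ell^2\tau)}-2e^{-\kappa_0/(\ell^2\tau)} .
\]
This is nonnegative for small $\tau$. Lemma \ref{comp} with $\delta=0$, followed by the same limits, proves $(iii)$.
\end{proof}

\section{The Ramsey model}\label{sec:5}

In the economic model of \cite{KE}, the coefficient $\sigma$ does not depend on time. If it belongs to $C_b^2$, Theorem \ref{main}$(iii)$ justifies \eqref{id} for the quadratic cost with a deterministic target, for bounded deterministic consumption and small delays. For general convex costs the error is at most exponentially small. We show that this cannot be improved, even for a fixed nondegenerate coefficient.

\begin{theorem}\label{ramsey}
Let $M=0$ and $\mathcal C=0$, and let $\eta$ satisfy $(A_3)$. Let $\sigma\in C_b^4(\mathbb R)$ be independent of time, with $\inf\sigma>0$ and
\begin{equation}\label{osc}
\sup\sigma^2>\inf\sigma^2+\limsup_{x\to+\infty}\sigma(x)^2,
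\end{equation}
or with the same condition at $-\infty$. Then there are $c,C>0$ such that, for all small $\tau$,
\[
e^{-C/\tau}\le\sup_\phi D\le e^{-c/\tau},
\]
where $\phi$ ranges over the costs satisfying $(A_2)$. For monotone $\sigma$, the condition holds as soon as $\sup\sigma>\sqrt2\inf\sigma$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main}$(ii)$. For the lower bound we may assume \eqref{osc}, by reflection.

Put $f=\sigma^2$ and $\beta=\sup f$. Choose $a>\inf f$ and $a'>\limsup_{+\infty}f$ with $\delta:=\beta-a-a'>0$. Choose a bounded open interval $I$ and numbers $b$, $x_0$ and $r_0>0$ such that
\[
f\le a\ \text{on }I,\qquad f\le a'\ \text{on }[b,\infty),\qquad f\ge\beta-\delta/4\ \text{on }[x_0-r_0,x_0+r_0].
\]
Necessarily $x_0<b$. Put
\[
\theta=\frac{32(b-x_0+r_0)}{\delta\rho^2},\quad\lambda=\frac\theta\tau,\quad T_0=T-2\tau,\quad T_*=T-\tfrac32\tau,\quad T_1=T-\tau .
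\]
Fix a constant $\gamma\in[\rho,1]$; no constant below depends on it. We omit the scenario from the notation $K$. We first improve on $\gamma$ for the cost $e^{\lambda(x-b)}$, and truncate this cost at the end.

\emph{Step 1: a period of low volatility.} Let
\[
A=\{K_t\in I\text{ for all }t\in[T_0-\tau,T_0]\}.
\]
The variable $K_{T_0-2\tau}$ is bounded in $L^2$. Given $\F_{T_0-2\tau}$, the increment over the next time $\tau$ is a centered Gaussian variable with variance between $c\tau$ and $C\tau$. So $K_{T_0-\tau}$ lies in the middle third of $I$ with probability at least $e^{-C/\tau}$. Doob's inequality then gives $\PP(A)\ge e^{-C/\tau}$.

We change the scenario only on $A$ and after $T_0$. In Steps 2 and 3 we condition on $\F_{T_0}$ and work on $A$. Then $\alpha(t)=f(K_{t-\tau})$ is a known continuous function on $[T_0,T_1]$, with values in $[\inf f,a]$.

\emph{Step 2: loss of convexity.} For $t\in[T_0,T_1]$ let $H_r=x+\gamma\int_t^r\sqrt{\alpha}\,dW$, and put
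\[
U(t,x)=E\exp\Big(\lambda(H_{T_1}-b)+\frac{\gamma^2\lambda^2}2\int_t^{T_1}f(H_r)\,dr\Big).
\]
This function solves
\begin{equation}\label{pde}
U_t+\tfrac12\gamma^2\big(\alpha U_{xx}+\lambda^2fU\big)=0,\qquad U(T_1,x)=e^{\lambda(x-b)} .
\end{equation}
Put $z=\gamma^2\lambda^2(T_1-t)/2$. On $[b,\infty)$ we have $\alpha+f\le\beta-\delta$. The function $2e^{\beta z}\cosh(\lambda(x-b)^+)$ has a locally Lipschitz space derivative, is a supersolution of \eqref{pde}, and dominates the terminal value. By It\^o's formula it dominates $U$, so $U(t,b)\le2e^{\beta z}$. A second comparison, on the half-line $[b,\infty)$, gives
\[
U(t,x)\le2e^{\beta z-\lambda(x-b)}+e^{(\beta-\delta)z+\lambda(x-b)}\qquad(x\ge b).
\]
Directly from the definition, $U(t,x)\le e^{2\beta z+\lambda(x-b)}$ for all $x$.

Take $t=T_*$, so that $z=\gamma^2\theta\lambda/4$. The points $x_-=x_0-2\beta z/\lambda$ and $x_+=b+\delta z/(2\lambda)$ stay bounded and satisfy $x_-<x_0<x_+$. The bounds above give
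\[
U(T_*,x_-)\le1,\qquad U(T_*,x_+)\le3e^{(\beta-\delta/2)z}.
\]
For small $\tau$, the process $H$ started at $x_0$ stays within $r_0$ of $x_0$ with probability at least $1/2$. By the choice of $\theta$,
\[
U(T_*,x_0)\ge\tfrac12e^{-\lambda(b-x_0+r_0)+(\beta-\delta/4)z}\ge\tfrac12e^{(\beta-3\delta/8)z}.
\]
Thus $U(T_*,x_0)-\max_\pm U(T_*,x_\pm)\to\infty$ as $\tau\to0$. Let $x_*$ be the leftmost minimizer of $U_{xx}(T_*,\cdot)$ on $[x_-,x_+]$. For small $\tau$ it follows that $U_{xx}(T_*,x_*)\le-2$.

Differentiation under the expectation bounds $U$ and its first four space derivatives by $e^{C/\tau}$ on bounded sets. By \eqref{pde}, the same holds for $U_{xxt}$. Hence, for $\varepsilon=e^{-C/\tau}$ with $C$ large enough,
\[
U_{xx}\le-1\quad\text{on the box }[T_*,T_*+\varepsilon^2]\times[x_*-2\varepsilon,x_*+2\varepsilon].
\]

\emph{Step 3: a better scenario.} Suppose first that $\gamma\ge(1+\rho)/2$. If $|K_{T_*}-x_*|\le\varepsilon$, use the volatility $\rho$ from $T_*$ until $(t,K_t)$ leaves the box. Use $\gamma$ at all other times, and call this scenario $\gamma^*$. Put
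\[
\mathcal E_t=\exp\Big(\tfrac12\gamma^2\lambda^2\int_{T_0}^tf(K_r)\,dr\Big)\ge1 .
\]
Under both scenarios, $E[e^{\lambda(K_T-b)}\mid\F_{T_1}]=\mathcal E_{T_1}U(T_1,K_{T_1})$. By It\^o's formula and \eqref{pde}, passing from $\gamma$ to $\gamma^*$ increases $E[e^{\lambda(K_T-b)}\mid\F_{T_0}]$ by
\[
\frac12E\Big[\int_{T_0}^{T_1}\big((\gamma_t^*)^2-\gamma^2\big)\,\alpha(t)\,\mathcal E_t\,U_{xx}(t,K_t)\,dt\Bigm|\F_{T_0}\Big],
\]
computed along $\gamma^*$. The conditional law of $K_{T_*}$ is Gaussian, with mean in $I$ and variance of order $\tau$. So the switch occurs with probability at least $\varepsilon e^{-C/\tau}$. By Doob's inequality it then lasts at least $c\varepsilon^2$ on average. The increase is therefore at least $e^{-C_4/\tau}$ for some constant $C_4$.

If $\gamma<(1+\rho)/2$, let $\gamma^*=1$ on $[T_1,T]$ and $\gamma^*=\gamma$ before. The increase is then at least
\[
\tfrac12(1-\gamma^2)\lambda^2\tau\,(\inf f)\,E[e^{\lambda(K_{T_1}-b)}\mid\F_{T_0}].
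\]
By Jensen's inequality this is again at least $e^{-C_4/\tau}$, after enlarging $C_4$.

\emph{Step 4: truncation.} For $b_1>\max(b,0)$, let $\phi$ be the $C^2$ function equal to $\lambda^{-2}e^{\lambda(x-b_1)}$ for $x\le b_1$, with $\phi''=1$ for $x\ge b_1$. It satisfies $(A_2)$ for small $\tau$, and
\[
0\le e^{\lambda(x-b)}-\lambda^2e^{\lambda(b_1-b)}\phi(x)\le e^{-\lambda(b_1-b)}e^{2\lambda(x-b)} .
\]
On $A$ we have $E[e^{2\lambda(K_T-b)}\mid\F_{T_0}]\le e^{C_5/\tau}$ under every scenario, with $C_5$ independent of $b_1$. Fix $b_1$ with $\theta(b_1-b)>C_4+C_5$. For small $\tau$, the truncation removes at most half of the increase found in Step 3. Hence
\[
J(\gamma^*)-J(\gamma)\ge\tfrac12\lambda^{-2}e^{-\lambda(b_1-b)}e^{-C_4/\tau}\,\PP(A)\ge e^{-C/\tau}.
\]
The cost $\phi$ does not depend on $\gamma$, so $D\ge e^{-C/\tau}$.
\end{proof}

\begin{remark}
Theorem \ref{ramsey} applies, for example, to $\sigma(x)=2+\tanh x$. The simulations in \cite{KE} use $\sigma(x)=2x$, for which the gap cannot be seen. In that case $q_j=0$ in \eqref{weights}, so $R\ge0$, and Lemma \ref{comp} with $\delta=0$ does not need $\sigma$ to be bounded. We do not know whether the constant $\sqrt2$ is optimal, or whether the rates of Theorem \ref{main} are attained by time-independent coefficients. Consumption chosen by feedback is not covered by our upper bounds.
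\end{remark}

\end{document}
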